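\documentclass{llncs}

\usepackage{amsmath, amssymb, amsfonts}

\newtheorem{pr}{Proposition}
\newtheorem{thm}[pr]{Theorem}
\newtheorem{lm}[pr]{Lemma}
\newtheorem{df}[pr]{Definition}
\newtheorem{crl}[pr]{Corollary}

\newcommand{\defemph}[1]{\textbf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\tcon}{\tau_{\mathrm{con}}}
\newcommand{\teff}{\tau_{\mathrm{eff}}}
\newcommand{\hel}{d_{\mathrm{H}}}
\DeclareMathOperator{\tr}{tr}

\title{Distributed Online Learning with\\ Expiring Support Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Distributed kernel learners can keep their messages small by discarding old support vectors. We ask how long a support vector has to be kept, and how much communication a short lifetime costs. For $m$ learners that perform least-squares regression with a black-box kernel over $T\geq m$ rounds, we find two thresholds. The regret of a serial learner is attainable if and only if the lifetime is at least of order $m^{-3/8}T^{5/8}$. It is attainable with communication proportional to $m$ times that regret, as the efficiency criterion of Kamp et al.\ demands, if and only if the lifetime is at least of order $m^{3/8}T^{5/8}$. For $T\leq m^3$ we also determine the optimal communication at every lifetime in between. All of these bounds are tight up to constant factors.
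\end{abstract}

\section{Introduction}
We study a real-time prediction service that is run by $m$ connected learners, each of which observes its own data stream for $T$ rounds. The learners represent their models by support vector expansions. A model therefore consists of raw inputs, and sharing it means copying these inputs to other nodes. Kamp, Bothe, Boley, and Mock~\cite{kamp} call a protocol for this task \emph{consistent} if it matches the guarantee of a serial learner that sees all $N=mT$ examples. They call it \emph{efficient} if, in addition, its communication is at most of the order of $m$ times that guarantee.

To obtain an efficient protocol for kernel models, they bound the message size by truncation~\cite{kivinen}, which drops a support vector once it has reached a certain age $\tau$. Their communication bound improves as $\tau$ decreases. However, support vectors are also what connects the nodes. A learner can relate its inputs to those of another learner only through inputs that both of them have held, and truncation keeps destroying these common points of reference. This raises the question of \emph{how long support vectors must live for a protocol to be consistent, and how long for it to be efficient}. The same question arises when a retention policy requires raw data to be deleted after a fixed time.

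Previous work on sparse kernel models limits the number of support vectors rather than their age. Budgeted online learners remove or project support vectors~\cite{forgetron,orabona}. For adversarial data and general convex losses, their regret with budget $B$ is of order $\sqrt N+N/\sqrt B$ (see~\cite{liliao}), which is of the serial order only if a constant fraction of the data is kept. For independent data, about $\sqrt N$ Nystr\"om centers suffice~\cite{rudi}, local estimates can be averaged~\cite{zhang}, and a shared dictionary reduces communication~\cite{libandits}. These methods may keep an input for the whole run. Closest to our question, Immorlica et al.~\cite{immorlica} impose a retention limit on a single learner. Their learner reads the coordinates of its inputs but has no other memory, and their bounds depend on the dimension. Our learners may remember arbitrary numbers, but they access inputs only through the kernel, as in~\cite{cms}. To our knowledge, the effect of a retention limit on communication has not been studied.

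We answer the question for well-specified least-squares regression, where the serial regret is $\Theta(\sqrt N)$. We describe a protocol in which every node repeatedly hands its model over to fresh support vectors (Sec.~\ref{sec:protocol}). We then bound its regret and communication, and prove lower bounds for all protocols (Sec.~\ref{sec:guarantees}). The lower bounds hold for the Gaussian kernel, even if real numbers can be transmitted for free.

\begin{table}[t]
\centering
\caption{Least communication of a consistent protocol with lifetime $\tau$, up to constant factors, for large $m$ and $m\leq T\leq m^3$. The thresholds $\tcon=m^{-3/8}T^{5/8}$ for consistency and $\teff=m^{3/8}T^{5/8}$ for efficiency are valid for all $m\leq T$.}
\label{tab:results}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l@{\qquad}l}
\hline
lifetime & communication\\
\hline
$\tau\ll\tcon$ & no protocol is consistent\\
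$\tcon\leq\tau\leq\sqrt N$ & $m\sqrt N\cdot T/\tau$\\
$\sqrt N\leq\tau\leq\teff$ & $m\sqrt N\cdot(\teff/\tau)^4$\\
$\teff\leq\tau\leq T$ & $m\sqrt N$\quad (efficient)\\
\hline
\end{tabular}
\end{table}

Tab.~\ref{tab:results} shows the result. Truncating earlier never lowers the optimal communication, and below $\teff$ it raises it polynomially. The fourth power has the following origin. A model of serial accuracy can be transmitted with about $\sqrt N$ support vectors. A learner that holds $\tau\geq\sqrt N$ inputs of its own can keep such a model accurate for about $(\tau/\sqrt N)^3$ lifetimes, and no longer. It therefore needs a new transmission every $\tau^4/N^{3/2}$ rounds.

In Sec.~\ref{sec:discussion} we discuss the consequences for truncation, the limits of the model, and the range of parameters in which our communication bounds do not match.

\section{Distributed Learning with a Limited Lifetime}
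\label{sec:protocol}
This section fixes the setting and the efficiency criterion, and then presents our compression step and the protocol built from it. Throughout, $1\leq m\leq T$, $1\leq\tau\leq T$, and $N=mT$.

\paragraph{Preliminaries:}
An \defemph{instance} consists of a kernel $k$ on a set $X$ and a distribution $P$ on $X\times[-1,1]$. We require that $k(x,x)\leq 1$, that the reproducing kernel Hilbert space $\HS$ of $k$ is separable, and that $\E[y\mid x]=u(x)$ for a \defemph{target} $u\in\HS$ with $\|u\|\leq1$. The system has $m$ \defemph{learners} and a \defemph{coordinator}. In round $t\in[T]$, each learner $i\in[m]$ receives an input $x^i_t$, immediately predicts $\widehat y^{\,i}_t\in\R$, and then observes $y^i_t$. The examples $(x^i_t,y^i_t)$ are drawn independently from $P$. After the labels have been observed, the nodes may exchange point-to-point messages.

\begin{df}
\label{df:lifetime}
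A protocol has \defemph{lifetime} $\tau$ if every copy of an input from round $t$ is deleted at the end of round $t+\tau$, and if nodes use inputs in only two ways: a node may evaluate $k(x,x')$ for inputs $x,x'$ that it holds, and it may send an input that it holds to another node.
\end{df}
Labels, kernel values, and all numbers computed from them may be sent and stored without restriction. A protocol may be randomized and may decide what to send on the basis of the data. It knows $m$, $T$, and $\tau$.

\paragraph{Efficiency Criterion:}
The \defemph{regret} of a protocol $\Pi$ is
\[
R_\Pi=\sum_{t,i}\E\left[(\widehat y^{\,i}_t-y^i_t)^2-(u(x^i_t)-y^i_t)^2\right]=\sum_{t,i}\E\left(\widehat y^{\,i}_t-u(x^i_t)\right)^2\enspace .
\]
Its \defemph{communication} $C_\Pi$ is the expected number of inputs and real numbers transmitted. As in~\cite{kamp}, each of these has constant cost. We write $C^x_\Pi\leq C_\Pi$ for the expected number of inputs alone. The optimal worst-case regret of a serial learner on $N$ examples is $\Theta(\sqrt N)$. With this regret bound as the serial guarantee, the criterion of~\cite{kamp} reads as follows.

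\begin{df}
\label{df:efficient}
A protocol is \defemph{consistent} if $R_\Pi\in\bigO(\sqrt N)$, and \defemph{efficient} if in addition $C_\Pi\in\bigO(m\sqrt N)$, both uniformly over all instances.
\end{df}
Our bounds are expressed through $\tcon=m^{-3/8}T^{5/8}$, $\teff=m^{3/8}T^{5/8}$, and
\begin{equation}
\label{eq:gamma}
\Gamma=m\sqrt N\,\max\left\{1,\ \frac T\tau\min\Big\{1,\frac{\sqrt N}{\tau}\Big\}^3\right\}\enspace .
\end{equation}
Since $TN^{3/2}=\teff^4$ and $\sqrt N\leq\teff\leq T$, this is the function shown in Tab.~\ref{tab:results}.

\paragraph{Handing Over a Model:}
We use one recursion both for learning and for compression. Given $v\in\HS$, a step size $\eta\in(0,1/2]$, and examples $(x_1,y_1),\dots,(x_b,y_b)$, let $v_0=0$ and
\begin{equation}
\label{eq:recursion}
v_j=v_{j-1}+\eta\big(y_j-v_{j-1}(x_j)\big)k(x_j,\cdot)+v\enspace .
\end{equation}
For $v=0$ this is Stochastic Gradient Descent, and we call $g=\frac1b\sum_{j=1}^bv_j$ an \defemph{estimate}. Setting instead all labels to $0$ and the step size to $\gamma=2^{-11}$, we obtain the linear \defemph{residual operator}
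\[
Qv=\frac{2}{b(b+1)}\sum_{j=1}^bv_j\enspace .
\]
Each $v_j-jv$ is an expansion over $x_1,\dots,x_b$, and hence so is $v-Qv$. A \defemph{handover} of \defemph{size} $b$ takes residual operators $Q_1,Q_2,Q_3$ on three disjoint batches of $b$ inputs and applies
\[
A=I-Q_3Q_2Q_1=(I-Q_1)+(I-Q_2)Q_1+(I-Q_3)Q_2Q_1\enspace .
\]
The model $Av$ is an expansion over the $3b$ new inputs only. Its coefficients can be computed from their kernel matrix and the values of $v$ on them.

A handover is a form of distillation, which was analyzed for kernel models on a fixed sample in~\cite{mobahi}. The recursion behind $Q$ is the stochastic Neumann series used in~\cite{lissa}, and refitting residuals is Tukey's twicing~\cite{tukey}.

\paragraph{The Relay Protocol:}
In round $1$ all learners predict $0$. For $t=1,2,4,\dots\leq T/2$, \defemph{stage} $t$ trains a model in the rounds $[t,2t)$ and serves it in the rounds $[2t,4t)$, stopping at round $T$. Stages that overlap in time run side by side. Within stage $t$, put $n=\sqrt{mt}$, let $h$ be the largest power of two with $h\leq t$ and $2h-1\leq\tau$, and let $M=t/h$. The stage is divided into \defemph{slots} of $h$ rounds, namely $M$ training slots followed by $2M$ serving slots. All models of the stage start at $0$. They change only at the end of a slot, by operations that use disjoint sets of examples from that slot, chosen in advance. Estimates from $b$ examples use $\eta=\min\{1/2,n/b\}$.

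If $h\geq32n$, the stage runs in \defemph{local mode}. Let $b=h/16$ and $b_c=\min\{mb,\lceil nM^{1/3}\rceil\}$. Group the slots into \defemph{periods} of $K$ slots, where $K$ is the largest power of two with $K\leq\min\{M,(h/n)^3\}$. At the end of each slot the nodes proceed as follows.
\begin{enumerate}
\item Each learner applies to its model a handover of size $b$ on its own inputs. The coordinator applies to its model a handover of size $b_c$ on inputs sent by the learners.
\item In a training slot, each learner computes an estimate $g$ from $b$ of its examples and adds $g/(mM)$ to its model.
\item If a training period ends, each learner applies a handover of size $\lceil n\rceil$, uploads the result, and resets its model to $0$. The coordinator adds the uploads to its model.
\item If a serving period is about to begin, the coordinator applies to a copy of its model a handover of size $\lceil n\rceil$ on inputs sent by learner $1$. Every learner downloads the result and adopts it as its model.
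\end{enumerate}
Since $\lceil n\rceil\leq b$, this takes at most $13b\leq h$ examples per learner and slot. In the serving slots, each learner predicts with its current model. In the \defemph{direct variant} of the local mode, the training slots form a single period, and so do the serving slots. The only upload is then followed at once by the only download, and the coordinator skips step~1.

If $h<32n$, the stage runs in \defemph{central mode}. All examples are sent to the coordinator, and $b=\lfloor mh/16\rfloor$. At the end of each slot, the coordinator applies a handover of size $b$ to its model. In a training slot it then adds $g/M$, for an estimate $g$ from $b$ examples. Before every serving slot, the learners download a copy of this model made by a handover of size $\min\{b,\lceil n\rceil\}$. If $b=0$, the stage just predicts $0$.

In both modes, every model is supported on the inputs of the last completed slot. Since $2h-1\leq\tau$, the protocol has lifetime $\tau$.

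\section{Performance Guarantees}
\label{sec:guarantees}
We first analyze the relay protocol and then turn to lower bounds. Let $\Sigma=\E[k(x,\cdot)\otimes k(x,\cdot)]$, an operator with spectrum in $[0,1]$. We identify a function $\psi$ of $\sigma\in[0,1]$ with the operator $\psi(\Sigma)$, and for $\psi\geq0$ we write $\|v\|^2_\psi=\ip{v}{\psi(\Sigma)v}$. In particular, $\|v\|_\sigma^2=\E\,v(x)^2$. Our starting point is a variance bound of the kind that is standard for averaged least squares~\cite{dieuleveut}.

\begin{lm}
\label{lm:recursion}
Run Eq.~\ref{eq:recursion} with a fixed $v$ on independent copies of an example $(x,y)$ with $|y|\leq1$. Let $\bar v_j=\E v_j$ and $s_j=\sum_{l=0}^{j-1}(1-\eta\sigma)^l$. Then $\bar v_j=s_j\big(v+\eta\,\E[y\,k(x,\cdot)]\big)$, and for all bounded $\psi\geq0$,
\[
\E\Big\|\sum_{j=1}^b(v_j-\bar v_j)\Big\|_\psi^2\leq2\eta^2\sup_\sigma\big(\psi s_b^2\big)\sum_{j=0}^{b-1}\E\big(y-\bar v_j(x)\big)^2\enspace .
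\]
\end{lm}
\begin{proof}
Taking expectations in Eq.~\ref{eq:recursion} gives the mean. Let $\zeta_j$ be the vector $(y_j-v_{j-1}(x_j))k(x_j,\cdot)$ minus its expectation given the earlier examples. The $\zeta_j$ are martingale differences, and $v_j-\bar v_j=\eta\sum_{l\leq j}(1-\eta\sigma)^{j-l}\zeta_l$. Put $V=\sum_{j=1}^b\E\|\zeta_j\|^2$. From $\sigma\sum_{l\geq0}(1-\eta\sigma)^{2l}\leq1/\eta$ we get $\sum_j\E\|v_j-\bar v_j\|_\sigma^2\leq\eta V$. Since $k(x,x)\leq1$,
\[
V\leq\sum_{j=1}^{b}\E\big(y_j-v_{j-1}(x_j)\big)^2\leq\sum_{j=0}^{b-1}\E\big(y-\bar v_j(x)\big)^2+\eta V\enspace .
\]
So $V$ is at most twice the last sum. The claim follows from $\sum_j(v_j-\bar v_j)=\eta\sum_ls_{b-l+1}\zeta_l$ and $0\leq s_j\leq s_b$.
\qed
\end{proof}

For handovers of size $b$, define
\[
\lambda=\frac1{\gamma b}\enspace,\qquad r=\frac{\lambda}{\lambda+\sigma}\enspace,\qquad W=\frac\sigma r\enspace,
\]
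and note that $r\leq1$ and $\sigma r\leq\lambda$. The next lemma says that a handover damps a model at a rate of about $r^3$, and that in the norm $\|\cdot\|_W$ it adds less noise than this damping removes.

\begin{lm}
\label{lm:handover}
A handover $A$ of size $b$ on independent inputs has mean $\E A=\mu(\Sigma)$ for a function $\mu$ with $\max\{0,1-64r^3\}\leq\mu\leq1-r^3$. For all $v\in\HS$,
\[
\E\|(A-\mu)v\|_W^2\leq\tfrac14\|v\|^2_{Wr^3}\enspace .
\]
\end{lm}
\begin{proof}
We apply Lm.~\ref{lm:recursion} with $\eta=\gamma$ and $y=0$. For $j\leq b$ we have $s_j\leq\min\{j,1/(\gamma\sigma)\}\leq2br$, and $(1-\gamma\sigma)^j\leq1/(1+j\gamma\sigma)$ yields $s_j\geq jr$. Thus $\E Q=q(\Sigma)$ with $r\leq q\leq\min\{1,4r\}$, and $\mu=1-q^3$ is as claimed. Moreover, $Ws_b^2\leq4b^2\lambda$ and $\|\bar v_j\|_\sigma^2\leq4b^2\|v\|^2_{Wr^3}$, so that
\[
\E\|(Q-q)v\|_W^2\leq\frac4{b^4}\cdot2\gamma^2\cdot4b^2\lambda\cdot4b^3\|v\|_{Wr^3}^2=128\gamma\|v\|^2_{Wr^3}=\tfrac1{16}\|v\|^2_{Wr^3}\enspace .
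\]
Let $v^{(l)}=Q_l\cdots Q_1v$ and $\delta_l=\E\|v^{(l)}-q^lv\|_W^2$, with $\delta_0=0$. In the decomposition
\[
v^{(l+1)}-q^{l+1}v=q\,(v^{(l)}-q^lv)+(Q_{l+1}-q)v^{(l)}\enspace,
\]
the second term has mean zero given $v^{(l)}$. Hence $\delta_{l+1}\leq\delta_l+\frac1{16}(\|v\|^2_{Wr^3}+\delta_l)$. The bound follows because $(17/16)^3-1\leq1/4$.
\qed
\end{proof}

A \defemph{chain} of length $j$ and size $b$ is a product of $j$ independent handovers of size $b$. Local estimates can have a large norm, so we need a bound on the error of a chain that is useful both when $\|v\|$ is small and when only $\|v\|_\sigma$ is small.

\begin{lm}
\label{lm:chain}
A chain $B_j=A_j\cdots A_1$ of size $b$ satisfies, for all $v\in\HS$,
\[
\E\|v-B_jv\|_\sigma^2\leq5\,\|v\|^2_{\min\{\sigma,\,\lambda j^{1/3}\}}\enspace .
\]
\end{lm}
\begin{proof}
We first show by induction that for all $j\geq0$ and all $v$,
\begin{equation}
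\label{eq:induction}
\E\|B_jv\|_\sigma^2\leq2(j+1)^{-1/3}\|v\|_W^2\enspace .
\end{equation}
For $j=0$ this holds because $\sigma\leq W$. For $j\geq1$, write
\[
B_j-\mu^j=\sum_{l=1}^jA_j\cdots A_{l+1}(A_l-\mu)\mu^{l-1}\enspace .
\]
Given $A_{l+1},\dots,A_j$, the $l$-th term has mean zero and all later terms are fixed. The terms are therefore uncorrelated. By the induction hypothesis and Lm.~\ref{lm:handover}, we obtain $\E\|(B_j-\mu^j)v\|_\sigma^2\leq\|v\|_\psi^2$ for
\[
\psi=\frac W2\sum_{l=1}^jr^3(1-r^3)^{l-1}\,(j-l+1)^{-1/3}\leq\frac34\,Wj^{-1/3}\min\{1,jr^3\}\enspace .
\]
The last step is Chebyshev's sum inequality: the numbers $r^3(1-r^3)^{l-1}$ decrease in $l$ and sum to at most $\min\{1,jr^3\}$, while the numbers $(j-l+1)^{-1/3}$ increase and have average at most $\frac32j^{-1/3}$. For the mean we have
\[
\sigma\mu^{2j}\leq W\big(r^3(1-r^3)^j\big)^{1/3}\leq W(j+1)^{-1/3}\enspace .
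\]
As $1+\frac34\,2^{1/3}\leq2$, this proves Eq.~\ref{eq:induction}.

Now put $z=j^{1/3}r$. The bound on the variance reads $\psi\leq\frac34\sigma\min\{1/z,z^2\}\leq\sigma\min\{1,z\}$. For the bias, $\sigma(1-\mu^j)^2\leq\sigma\min\{1,64z^3\}\leq4\sigma\min\{1,z\}$. Adding the two and using $\sigma z\leq\lambda j^{1/3}$ completes the proof.
\qed
\end{proof}

Given $n\geq1$ and a constant $c\geq1$, we call a chain of length $j\geq0$ and size $b$ \defemph{safe} if $j^{1/3}\leq cb/n$. Estimates can still be averaged after they have passed through safe chains.

\begin{pr}
\label{pr:average}
Let $g_1,\dots,g_s$ be independent estimates, each from $b\geq n/c$ examples with $\eta=\min\{1/2,n/b\}$. Let each of $B^{1},\dots,B^{s}$ be a product of at most five independent safe chains. The $B^l$ may depend on each other, but are jointly independent of the estimates. Then, with a constant depending only on $c$,
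\[
\E\Big\|\frac1s\sum_{l=1}^sB^lg_l-u\Big\|_\sigma^2\in\bigO\left(\frac1n+\frac n{bs}\right)\enspace .
\]
\end{pr}
\begin{proof}
Let $\psi=\min\{\sigma,1/n\}$. By Lm.~\ref{lm:chain}, a safe chain $B$ satisfies
\begin{equation}
\label{eq:faithful}
\E\|v-Bv\|_\sigma^2\leq\kappa\|v\|_\psi^2\quad\text{for all }v\in\HS\enspace,
\end{equation}
with $\kappa=5c/\gamma$. Since $\psi\leq\sigma$, Eq.~\ref{eq:faithful} implies both $\E\|Bv\|_\psi^2\leq(2+2\kappa)\|v\|_\psi^2$ and $\E\|Bv\|_\sigma^2\leq(2+2\kappa)\|v\|_\sigma^2$. If independent operators $B$ and $B'$ satisfy Eq.~\ref{eq:faithful} with constants $\kappa$ and $\kappa'$, then $v-B'Bv=(v-Bv)+(I-B')Bv$ shows that $B'B$ satisfies it with $2\kappa+2\kappa'(2+2\kappa)$. Hence all $B^l$ satisfy Eq.~\ref{eq:faithful} with some $\kappa$ that depends only on $c$.

For an estimate, Lm.~\ref{lm:recursion} and $\E[y\,k(x,\cdot)]=\Sigma u$ give $\bar v_j=(1-(1-\eta\sigma)^j)u$. In particular, $\E(y-\bar v_j(x))^2\leq\E y^2\leq1$. Let $\bar g=\E g_l$. Using $\sigma s_b^2\leq b/\eta$, we find
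\[
\|\bar g\|\leq1\enspace,\qquad\|\bar g-u\|_\sigma^2\leq\frac1{\eta b}\leq\frac{2c}n\enspace,\qquad\E\|g_l-\bar g\|_\sigma^2\leq2\eta\leq\frac{2n}b\enspace .
\]
We split the error into
\[
(\bar g-u)+\frac1s\sum_l(B^l\bar g-\bar g)+\frac1s\sum_lB^l(g_l-\bar g)\enspace .
\]
By convexity, the second part has expected squared $\sigma$-norm at most $\kappa\|\bar g\|_\psi^2\leq\kappa/n$. Given the $B^l$, the summands of the third part are independent with mean zero. Its expected squared $\sigma$-norm is thus at most $(2+2\kappa)2n/(bs)$.
\qed
\end{proof}

We can now bound the regret and the communication of the protocol.

\begin{thm}
\label{thm:upper}
Let $\alpha>0$. If $\tau\geq\alpha\tcon$, the relay protocol satisfies
\[
R_\Pi\in\bigO(\sqrt N)\qquad\text{and}\qquad C_\Pi\in\bigO\left(\Gamma+\sqrt N\,(T/\tau)^{4/3}\right)\enspace .
\]
If $\tau\geq\alpha\teff$, its direct variant satisfies $R_\Pi\in\bigO(\sqrt N)$ and $C_\Pi\in\bigO(m\sqrt N)$. All constants depend only on $\alpha$.
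\end{thm}
\begin{proof}
Consider stage $t$. Either $h=t$, or $\tau/4<h\leq\tau$. We claim that
\begin{equation}
\label{eq:enough}
M^{1/3}\in\bigO(mh/n)\enspace .
\end{equation}
In the first case, $M=1$ and $mh=n^2$. In the second case,
\[
M\Big(\frac n{mh}\Big)^3=\frac{m^{-3/2}t^{5/2}}{h^4}\leq\Big(\frac{\tcon}h\Big)^4\leq\Big(\frac4\alpha\Big)^4\enspace .
\]

We begin with the regret. By linearity, every model that is used for prediction has the form $\frac1s\sum_lB^lg_l$. Here the $g_l$ are the estimates of the stage, and $B^l$ is the product of the handovers through which $g_l$ has passed. In local mode, $s=mM$, and $B^l$ consists of five chains:
\begin{itemize}
\item two chains of size $h/16$ and length at most $K\leq(h/n)^3$, one at the learner that computed $g_l$ and one at the learner that predicts;
\item the upload and the download, each of length $1$ and size $\lceil n\rceil$;
\item one chain at the coordinator, of length at most $3M$ and size $b_c$, where $b_c\in\Theta(nM^{1/3})$ by Eq.~\ref{eq:enough}.
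\end{itemize}
In central mode with $b\geq1$, we have $s=M$, and $b\in\Omega(nM^{1/3})$ by Eq.~\ref{eq:enough}. Then $B^l$ consists of a chain of size $b$ and length at most $3M$, and a download of size $\Theta(n)$. All of these chains are safe for a suitable $c=c(\alpha)$. In both modes, $b\in\Omega(n)$ and $bs\in\Theta(n^2)$, and the independence assumptions of Prop.~\ref{pr:average} hold because distinct operations use disjoint examples. As the model is independent of the current input, each prediction has regret $\bigO(1/n)$. This is also true if $b=0$, since then $n\in\bigO(1)$ by Eq.~\ref{eq:enough}. The stage makes at most $2mt$ predictions, so its regret is $\bigO(\sqrt{mt})$. Summing over the stages and adding $m\leq\sqrt N$ for round $1$ gives $\bigO(\sqrt N)$.

We turn to the communication. A stage in local mode transmits $\bigO(mn)$ items per period and $\bigO(b_c)$ further items per slot. This amounts to
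\[
\bigO\left(mn\max\{1,M(n/h)^3\}+nM^{4/3}\right)\enspace .
\]
A stage in central mode transmits $\bigO(mh+mn)$ items per slot, which amounts to $\bigO(mnM)$. If $h=t$, both bounds are $\bigO(mn)$. Otherwise $h\in\Theta(\tau)$, with $\tau\geq n$ in local mode and $\tau<128n$ in central mode. In every case the cost of the stage is
\[
\bigO\left(mn\max\Big\{1,\frac t\tau\min\{1,n/\tau\}^3\Big\}+n\,(t/\tau)^{4/3}\right)\enspace .
\]
This is at most $\sqrt{t/T}$ times the claimed bound, and these factors have a bounded sum.

Finally, let $\tau\geq\alpha\teff$. If $h\neq t$, then $M(n/h)^3=m^{3/2}t^{5/2}/h^4\leq(4/\alpha)^4$. In central mode, we therefore always have $M\in\bigO(1)$. In local mode, we always have $M\in\bigO((h/n)^3)$, so the learners' chains in the direct variant, which have length at most $2M$, are safe. The regret bound is thus unchanged, and each stage transmits $\bigO(mn)$ items.
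\qed
\end{proof}

We now show that the lifetimes in Thm.~\ref{thm:upper} are necessary. For integers $n,w\geq1$, the instance $P_{n,w}$ uses the Gaussian kernel $k(x,x')=e^{-\|x-x'\|^2/2}$ on the orthogonal sum of $n$ copies of $\R^2\oplus\R^D$, where $D=10w$. We call these copies \defemph{clusters}. An input lies in a uniformly random cluster, where it equals
\[
(\cos\theta,\sin\theta,z)\enspace,
\]
for a uniform \defemph{angle} $\theta\in\R/2\pi\mathbb{Z}$ and an independent \defemph{tail} $z\sim\mathcal N(0,I_D/D)$. Its label is $\pm1$ with mean
\[
u(x)=n^{-1/2}\cos\theta\;e^{-\|x\|^2/2}\enspace .
\]
Thus $u(x)=\ip{a}{x}e^{-\|x\|^2/2}$ for a unit vector $a$. The feature map $x\mapsto e^{-\|x\|^2/2}(x^{\otimes j}/\sqrt{j!})_{j\geq0}$ of the kernel shows that $\|u\|\leq1$.

To predict well, a learner has to know the direction from which the angles of a cluster are measured. We will turn the angles slowly over time, until the target has changed its sign. The idea of spreading a rotation over many small steps comes from the Mermin--Wagner theorem~\cite{mermin}, and it was applied to group synchronization in~\cite{abbe}. Here the kernel values are exact, and it is the tails that hide the rotation.

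We use the squared Hellinger distance $\hel^2=\int(\sqrt p-\sqrt{p'})^2$. It is subadditive over independent components, and $\hel$ bounds the total variation distance. If two laws have a common marginal, their $\hel^2$ is the expected $\hel^2$ of the conditional laws.

\begin{lm}
\label{lm:wishart}
Let $G$ be the Gram matrix of $s$ independent $\mathcal N(0,I_D/D)$ vectors, where $D\geq2s+6$. For every symmetric matrix $\Delta$ with zero diagonal,
\[
\hel^2(G,G+\Delta)\leq\tfrac D2\|\Delta\|_F^2\enspace .
\]
\end{lm}
\begin{proof}
The Wishart density of $G$ is $p(G)\propto(\det G)^\nu e^{-D\tr G/2}$ on the positive definite cone, with $\nu=(D-s-1)/2\geq3$. Extended by zero, $p$ is twice and $\sqrt p$ is once continuously differentiable. Let $\partial$ denote the derivative in direction $\Delta$. Integrating $\partial\sqrt p$ along the shift and applying the Cauchy--Schwarz inequality gives $\hel^2\leq\int(\partial\sqrt p)^2=\frac14\E(\partial\log p)^2$. Since $\int\partial^2p=0$,
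\[
\E(\partial\log p)^2=-\E\,\partial^2\log p=\nu\,\E\tr(G^{-1}\Delta G^{-1}\Delta)\leq\nu\tr\big(\E[G^{-2}]\Delta^2\big)\enspace .
\]
For $D>s+3$, the second moment of the inverse Wishart distribution~\cite{vonrosen} is
\[
\E[G^{-2}]=\frac{D^2(D-1)}{(D-s)(D-s-1)(D-s-3)}\,I_s\enspace .
\]
With $D-s-3\geq D/2$ we get $\E(\partial\log p)^2\leq2D\|\Delta\|_F^2$.
\qed
\end{proof}

The next proposition applies to the whole system as well as to a single learner. The latter loses track of a cluster unless it has recently exchanged an input from that cluster.

\begin{pr}
\label{pr:lost}
Run a protocol with lifetime $\tau$ on $P_{n,w}$, where $w\geq100$, and let $L=2^{18}w^3$. Fix a round $t$ and a learner $i$. Let $\mathcal G$ be $[m]$ or $\{i\}$, and suppose that
\begin{equation}
\label{eq:conditions}
|\mathcal G|\,\tau\leq wn\qquad\text{and}\qquad|\mathcal G|\min\{L\tau,T\}\leq2^{-10}n^2\enspace .
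\end{equation}
If $\mathcal G=[m]$, let $p^i_t=0$. Otherwise, let $p^i_t$ be the probability that learner $i$ sends or receives an input from the cluster of $x^i_t$ in a round $t'$ with $t-(L+1)\tau<t'<t$. Then, with $c_0=e^{-5}/2$,
\[
\E\big(\widehat y^{\,i}_t-u(x^i_t)\big)^2\geq\frac{c_0}n\Big(\frac14-p^i_t\Big)\enspace .
\]
\end{pr}
\begin{proof}
We consider only rounds up to $t$. Let $J$ list the clusters of all inputs, and call the cluster of $x^i_t$ \emph{current}. For $0\leq\ell\leq L$, block $\ell$ consists of the rounds in $(t-(\ell+1)\tau,\,t-\ell\tau]$. Let $I_\ell$ be the possibly empty set of inputs from the current cluster that arrive at learners in $\mathcal G$ during block $\ell$, and let $I=I_0\cup\dots\cup I_{L-1}$.

\smallskip\noindent\emph{Two views of the data.}
For $\omega\in\{0,1\}$ and $x\in I_\ell$ with angle $\theta_x$, define
\[
\widetilde\theta_x=\theta_x-\omega\pi(1-\ell/L)\enspace .
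\]
Let $U_\omega$ consist of $J$, the random choices of the protocol, all inputs outside $I$, the values $\widetilde\theta_x$ for $x\in I$, and the Gram matrix $G_\ell$ of the tails in $I_\ell$ for each $\ell\leq L$. Because the angles are uniform, $U_0$ and $U_1$ have the same law. The \emph{view} $V_\omega$ consists of $U_\omega$, all labels before round $t$, and for each $\ell<L$ the matrix $Y_\ell$ with entries
\[
\ip{x}{x'}=\cos\big(\widetilde\theta_x-\widetilde\theta_{x'}+\omega\pi/L\big)+\ip{z_x}{z_{x'}}\enspace,\qquad x\in I_\ell,\ x'\in I_{\ell+1}\enspace .
\]
The number $v=n^{-1/2}\cos\widetilde\theta_{x^i_t}\;e^{-\|x^i_t\|^2/2}$ is a function of the view, and $u(x^i_t)=(-1)^\omega v$.

\smallskip\noindent\emph{The view determines the prediction.}
By formulas that do not involve $\omega$, the view determines all norms, and the inner products of the following pairs: two inputs outside $I$, two inputs from different clusters, two inputs in the same $I_\ell$, and two inputs in consecutive sets $I_\ell,I_{\ell+1}$. It therefore determines the kernel values of these pairs.

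Inputs that are held simultaneously have arrived at most $\tau$ rounds apart. For $\mathcal G=[m]$, the protocol can thus evaluate no other pairs, and we let $\mathcal E$ be the sure event. Otherwise, let $\mathcal E$ be the event that none of the transmissions in the definition of $p^i_t$ occurs. Until the first such transmission, the inputs in $I$ are held by learner $i$ alone. Any input from the current cluster that it holds together with one of them has arrived in blocks $0,\dots,L$, and so it must be one of the learner's own. Up to that transmission, again only the listed pairs are evaluated. We can hence simulate the protocol from the view until it violates $\mathcal E$ or predicts. It follows that the indicator of $\mathcal E$, and on $\mathcal E$ also $\widehat y^{\,i}_t$, are functions of the view that do not depend on $\omega$.

\smallskip\noindent\emph{The two views are close.}
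Call $J$ good if $|I_\ell|\leq2w$ for all $\ell\leq L$. Not counting $x^i_t$, the size of $I_\ell$ is binomial with mean at most $w$, by Eq.~\ref{eq:conditions}. By the Chernoff bound, $J$ fails to be good with probability at most $(L+1)e^{-w/3}\leq1/16$.

Condition on $U_\omega$. For $\ell<L$, the matrix whose rows are the tails in $I_\ell$ is then distributed as $Z_\ell O_\ell$, where $Z_\ell$ is fixed with $Z_\ell Z_\ell^\top=G_\ell$, and the $O_\ell$ are independent uniform orthogonal $D\times D$ matrices. Let $Z_L$ hold the known tails in $I_L$, and let $O_L$ be the identity. The matrices $O_\ell O_{\ell+1}^\top$ are again independent and uniform. Consequently, the $Y_\ell$ are conditionally independent, and the law of the tail part of $Y_\ell$ depends only on $G_\ell$ and $G_{\ell+1}$. The labels are conditionally independent of each other and of the $Y_\ell$, since their means are fixed by $U_\omega$ and $\omega$.

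Now fix only a good $J$ and the values $\widetilde\theta$ on $I_0,\dots,I_L$. The expected $\hel^2$ between the two conditional laws of $Y_\ell$ equals $\hel^2(G,G+\Delta)$. Here $G$ is the Gram matrix of the at most $4w$ tails in $I_\ell\cup I_{\ell+1}$, and $\Delta$ has at most $2(2w)^2$ nonzero entries, all off the diagonal and of absolute value at most $\pi/L$. By Lm.~\ref{lm:wishart}, the $L$ matrices together contribute at most
\[
L\cdot5w\cdot\frac{8\pi^2w^2}{L^2}\leq\frac{400w^3}L\leq2^{-9}\enspace .
\]
Two laws on $\{\pm1\}$ with means $a,a'\in[-\frac12,\frac12]$ have $\hel^2\leq(a-a')^2/2$. As $n\geq32$ by Eq.~\ref{eq:conditions}, each label of an input in $I$ contributes at most $2/n$, and the other labels contribute nothing. The expected number of inputs in $I$ before round $t$ is at most $|\mathcal G|\min\{L\tau,T\}/n\leq2^{-10}n$. So the labels contribute at most $2^{-9}$ in expectation over $J$. Altogether, the total variation distance between $V_0$ and $V_1$ is at most $1/16+\sqrt{2^{-8}}=1/8$.

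\smallskip\noindent\emph{Conclusion.}
Let $\mathcal F$ be the set of views in which $\cos^2\widetilde\theta_{x^i_t}\geq1/2$ and $\|z_{x^i_t}\|^2\leq4$. By independence and Markov's inequality, it has probability at least $3/8$. On $\mathcal F$ we have $v^2\geq c_0/n$. We compute the expected squared error once from each view, and write $\rho$ for the minimum of the laws of $V_0$ and $V_1$. This gives
\[
2\,\E\big(\widehat y^{\,i}_t-u(x^i_t)\big)^2\geq\int_{\mathcal E\cap\mathcal F}\Big((\widehat y^{\,i}_t-v)^2+(\widehat y^{\,i}_t+v)^2\Big)\,d\rho\geq\frac{2c_0}n\Big(\frac38-p^i_t-\frac18\Big)\enspace .
\]
\qed
\end{proof}

The choice $\mathcal G=[m]$ bounds the regret, and the choice $\mathcal G=\{i\}$ bounds the communication.

\begin{thm}
\label{thm:lower}
Let $\Pi$ be any protocol with lifetime $\tau$.
\begin{enumerate}
\item[(i)] On some instance, $R_\Pi\in\Omega\big(\sqrt N+N(m\tau)^{-4/5}\big)$.
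\item[(ii)] For every $\beta\geq1$ there are $m_0$ and $c_1>0$ such that the following holds. If $m\geq m_0$ and $R_\Pi\leq\beta\sqrt N$ on all instances, then $C^x_\Pi\geq c_1\Gamma$ on some instance.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Whenever Eq.~\ref{eq:conditions} holds for $\mathcal G=[m]$, Prop.~\ref{pr:lost} gives $R_\Pi\geq c_0N/(4n)$. It holds for $n=\lceil32\sqrt N\rceil$ and $w=\max\{100,\lceil m\tau/n\rceil\}$, which yields the first term. For the second term, let $w\geq100$ be the least integer with $2^{28}w^5\geq m\tau$, and let $n=2^{28}w^4\in\bigO((m\tau)^{4/5})$. Then $m\tau\leq wn$ and $mL\tau\leq2^{18}w^4n=2^{-10}n^2$.

(ii) Let $n=\lfloor c_0\sqrt N/(8\beta)\rfloor$ and $w=\max\{100,\lceil\tau/n\rceil\}$. If $m_0$ is large enough, then $n^2\geq2^{10}T$, and so Eq.~\ref{eq:conditions} holds for $\mathcal G=\{i\}$. Summing Prop.~\ref{pr:lost} over all predictions gives
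\[
\frac{c_0}n\Big(\frac N4-\sum_{t,i}p^i_t\Big)\leq R_\Pi\leq\beta\sqrt N\leq\frac{c_0N}{8n}\enspace,
\]
that is, $\sum_{t,i}p^i_t\geq N/8$. The cluster of $x^i_t$ is uniform and independent of the earlier rounds. Therefore $np^i_t$ is at most the expected number of inputs that learner $i$ sends or receives in the $(L+1)\tau$ rounds before $t$. A transmission is counted for at most two learners and for at most $\min\{(L+1)\tau,T\}$ values of $t$. Hence
\[
C^x_\Pi\geq\frac{nN}{16\min\{(L+1)\tau,T\}}=\frac{mn}{16}\max\Big\{1,\frac T{(L+1)\tau}\Big\}\enspace .
\]
With constants depending only on $\beta$, we have $n\in\Theta(\sqrt N)$ and $L+1\in\bigO(\max\{1,\tau/\sqrt N\}^3)$. Comparing with Eq.~\ref{eq:gamma} proves the claim.
\qed
\end{proof}

Together, the two theorems answer our question.

\begin{crl}
\label{crl:main}
Let $m\leq T$ and $\tau\leq T$.
\begin{enumerate}
\item[(i)] A consistent protocol with lifetime $\tau$ exists iff $\tau\in\Omega(m^{-3/8}T^{5/8})$.
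\item[(ii)] An efficient protocol with lifetime $\tau$ exists iff $\tau\in\Omega(m^{3/8}T^{5/8})$.
\item[(iii)] Let $\tau\in\Omega(\tcon)$, and let $m$ be large in terms of the constant in the regret bound. If $T\leq m^3$, or $\tau\leq\sqrt N$, or $\tau\geq\teff$, then the least worst-case communication of a consistent protocol with lifetime $\tau$ is $\Theta(\Gamma)$.
\end{enumerate}
\end{crl}
\begin{proof}
The protocols in (i) and (ii) are those of Thm.~\ref{thm:upper}. Conversely, by Thm.~\ref{thm:lower}(i), consistency requires $m\tau\in\Omega(N^{5/8})$, that is, $\tau\in\Omega(\tcon)$. This also settles (ii) for $m<m_0$, where the two thresholds have the same order. For $m\geq m_0$, efficiency and Thm.~\ref{thm:lower}(ii) force $\min\{T/\tau,(\teff/\tau)^4\}\in\bigO(1)$. Since $T\geq\teff$, this gives $\tau\in\Omega(\teff)$.

In (iii), the lower bound is Thm.~\ref{thm:lower}(ii), and for $\tau\geq\teff$ the direct variant matches it. In the other cases we check that $\sqrt N(T/\tau)^{4/3}\in\bigO(\Gamma)$. For $\tau\leq\sqrt N$, this amounts to $T/\tau\in\bigO(m^3)$, which follows from $T/\tau\leq TN^{3/2}/\tau^4=m^3(\tcon/\tau)^4$. For $\sqrt N\leq\tau\leq\teff$, the ratio $\sqrt N(T/\tau)^{4/3}/\Gamma$ increases with $\tau$ and equals $\sqrt{T/m^3}$ at $\tau=\teff$.
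\qed
\end{proof}

Note that Thm.~\ref{thm:lower}(i) is also tight for $\tau<\tcon$. The regret analysis of stage $t$ only uses $\tau\geq\alpha m^{-3/8}t^{5/8}$. We may therefore stop doubling at the largest power of two $t$ with $m^{-3/8}t^{5/8}\leq\tau$, and from then on start a stage of this length every $2t$ rounds. Each prediction of these stages has regret $\bigO(1/\sqrt{mt})=\bigO((m\tau)^{-4/5})$. The optimal worst-case regret with lifetime $\tau$ is thus $\Theta(\sqrt N+N(m\tau)^{-4/5})$.

\section{Discussion}
\label{sec:discussion}
When support vectors expire, consistency and efficiency require lifetimes that differ by a factor of $m^{3/4}$. For consistency it is enough that the pooled inputs of all learners can carry the model through the run. For efficiency, each learner has to be able to carry it on its own inputs for a constant fraction of the run. Both lifetimes are $o(T)$ when $m\in o(T)$, so an efficient protocol can replace all of its support vectors many times.

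These results qualify the use of truncation in~\cite{kamp}. Thm.~\ref{thm:lower} covers periodic and dynamic synchronization with any kernelized update rule, provided that all stored copies of a support vector are truncated, including those in a reference model. If the criterion is applied to regret, as in Def.~\ref{df:efficient}, then no fixed truncation age makes such a protocol consistent as $T$ grows. The proof also shows why communication has to continue. Prop.~\ref{pr:lost} holds even if the protocol knows the distribution and the target, because the learners still need fresh common inputs to relate their data to that target.

The lower bounds rely on black-box access to the kernel and on an input dimension that grows with $N$. They do not apply to learners that read coordinates and store an explicit representation, such as Random Fourier Features~\cite{rahimi}. A limited lifetime is also no guarantee of privacy, since the relay protocol is designed to preserve information about deleted inputs; the same point is made in~\cite{immorlica}. The lower bounds extend to any larger class of data streams, including time-variant distributions. The upper bounds use the squared loss, a static distribution, and a target of bounded norm, and we have not optimized their constants.

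One part of the trade-off remains open. For $T>m^3$ and $\max\{\tcon,\sqrt N\}<\tau<\teff$, our upper bound on the communication can exceed the lower bound by the term $\sqrt N(T/\tau)^{4/3}$, which pays for the inputs on which the coordinator carries the global model. This does not affect the two thresholds. Closing the gap would require understanding how long a few learners can jointly preserve a model without pooling their inputs.

\end{document}
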